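# Approximating multiway splits of a numerical attribute in near-optimal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting a numerical attribute into intervals with homogeneous labels is a basic step in discretization and in decision tree learning. For entropy and Gini index, dynamic programming finds the best cuts in time quadratic in the number $n$ of data points. Whether this is necessary is an old question. We show that a split into $k$ intervals with at least $1-\varepsilon$ times the optimal gain can be found in $O(k\varepsilon^{-1}n\log n)$ time for Gini index and in $O(k\varepsilon^{-1}n\log^3 n)$ time for entropy, for any number of classes. We then show that the factor $n/\varepsilon$ is essentially optimal under the Strong Exponential Time Hypothesis, already for $k=6$. In particular, for every $\gamma>0$ there is a constant number of classes for which exact splitting is impossible in $O(n^{2-\gamma})$ time. This quadratic lower bound also holds when the number of intervals is penalized instead of limited.

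## 1 Introduction

Numerical attributes are routinely cut into intervals, either to form a multiway node of a decision tree or to discretize the data before learning. Once the $n$ points are sorted by the attribute, the task is to partition a sequence of labels so that the total entropy or Gini index is small. We either allow at most $k$ intervals or charge a penalty $\beta$ for each.

Dynamic programming solves both versions, but it inspects $\Theta(n^2)$ intervals. Elomaa and Rousu [6] asked whether quadratic time can be avoided. Ferragina et al. [7] asked the same about partitioning a text for compression, the simplest form of which is the penalized entropy problem.

Fast algorithms that approximate the *impurity* within $1+\varepsilon$ are known. With noisy labels, however, the impurity is $\Theta(n)$, while the usual penalties, and the gain of a significant split, may be only $O(\log n)$. An error of order $\varepsilon n$ then says little about the split.

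In this paper we give an algorithm with a much smaller error, and a matching lower bound.

First, we find a split with at least $1-\varepsilon$ times the optimal *gain*. This takes $O(k\varepsilon^{-1}n\log n)$ time for Gini index and $O(k\varepsilon^{-1}n\log^3 n)$ time for entropy. In the penalized version the factor $k$ disappears, and the error is at most $\varepsilon\beta$ per interval of an optimal split. None of these bounds depends on the number of classes.

The idea is to score an interval with class frequencies taken from a slightly shorter interval, its core. Among intervals with the same core, the two end points can be optimized independently. If the core represents the interval badly, then cutting the interval further would gain a lot, and this limits the error.

Second, we assume the Strong Exponential Time Hypothesis (SETH). For $\varepsilon=n^{-\alpha}$ with $0<\alpha\le1$, we rule out $O(n^{1+\alpha-\gamma})$ time for every $\gamma>0$. This holds for $k=6$ and a number of classes that depends only on $\gamma$. We also rule out exact $O(n^{2-\gamma})$-time algorithms for the penalized version. Thus, under SETH, the exponent 2 in both questions cannot be lowered.

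## 2 Related work

The dynamic program goes back to Bellman [3]. It was applied to multiway splits by Fulton et al. [8] and to penalized segmentation by Jackson et al. [12]. Elomaa and Rousu [6] showed that entropy lacks the monotonicity on which the standard speed-ups rely. Pruning rules [13, 15] are often fast but have quadratic worst-case bounds.

Guha et al. [9], Ferragina et al. [7], and Tatti [17] approximate the total cost within $1+\varepsilon$. Our guarantee implies this one, but our lower bound does not apply to it.

Freezing the parameter of a loss so that the loss separates is the basis of functional pruning [15]. Tatti [18] uses it, with a grid of parameters, to approximate two-class splits in sparse streams. We use the same device. A grid would be exponential in the number of classes, so we take the parameters from the data. Our boxes form a one-dimensional well-separated pair decomposition [4].

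Our lower bounds start from a furthest pair problem. Williams [21] proved its hardness in low dimension using Chinese remaindering and tensoring. Chen [5] applied these recursively to reach dimension $2^{O(\log^*n)}$, and Saha et al. [16] reached superconstant dimension using number fields. Codes from number fields are due to Lenstra [14] and Guruswami [10]. Section 7 relies on these ideas and claims no novelty for them. We give a proof because we need coordinates small enough to write in unary.

## 3 Preliminary notation

We are given labels $y_1,\dots,y_n\in\{1,\dots,C\}$, where $C\le n$, sorted by an attribute with distinct values. An interval $I=(s,t]$ consists of the points $s+1,\dots,t$. We write $n_j(I)$, or just $n_j$, for the count of class $j$ in $I$, and $\mu_I$ for the vector of class frequencies. The two impurities are
$$
G(I)=|I|-\sum_j \frac{n_j^2}{|I|}\qquad\text{and}\qquad H(I)=\sum_j n_j\ln\frac{|I|}{n_j}.
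$$
We write $c$ for either one. Empty intervals and absent classes contribute 0.

A *split* $P$ is a partition of $(0,n]$ into intervals. Its impurity is $c(P)=\sum_{I\in P}c(I)$ and its *gain* is $c((0,n])-c(P)$. Let $\mathit{opt}_k$ be the least impurity of a split with at most $k$ intervals. The penalized problem is to minimize $c(P)+\beta|P|$.

For a nonnegative vector $\theta$, define
$$
G(I\mid\theta)=\sum_{i\in I}\|e_{y_i}-\theta\|^2,\qquad 
H(I\mid\theta)=\sum_j\bigl(|I|\theta_j-n_j-n_j\ln\theta_j\bigr),
$$
where $e_j$ is the $j$th unit vector. Both are additive in $I$. Moreover, $c(I\mid\theta)=c(I)+D(I,\theta)$, where
$$
D(I,\theta)=|I|\,\|\mu_I-\theta\|^2\qquad\text{or}\qquad D(I,\theta)=\sum_j \mathrm{kl}(n_j,|I|\theta_j),
$$
respectively, and $\mathrm{kl}(x,y)=x\ln(x/y)-x+y$. Taylor's theorem and $\ln z\le z-1$ give
$$
\frac{(x-y)^2}{2\max(x,y)}\le \mathrm{kl}(x,y)\le\frac{(x-y)^2}{y}. \tag{1}
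$$
If $I$ is cut into $I_1,\dots,I_r$, then additivity at $\theta=\mu_I$ gives
$$
c(I)-\sum_i c(I_i)=\sum_i D(I_i,\mu_I)\ge0. \tag{2}
$$
Let $\Gamma(I)$ be the largest value of (2) over all ways of cutting $I$ into at most three intervals.

We assume $0<\varepsilon\le1$ and count arithmetic operations and logarithms at unit cost.

## 4 Reducing the search to boxes

We call $\tilde c$ an *$\varepsilon$-surrogate* if every interval satisfies
$$
c(I)\le\tilde c(I)\le c(I)+\varepsilon\Gamma(I).
$$
It is enough to optimize a surrogate.

**Proposition 4.1.** *Let $\tilde c$ be an $\varepsilon$-surrogate.*

*(a) If $P$ minimizes $\tilde c(P)$ among splits with at most $k$ intervals, then $c(P)\le \mathit{opt}_k+\varepsilon(\mathit{opt}_k-\mathit{opt}_{3k})$. For $k\ge3$, the gain of $P$ is at least $1-11\varepsilon$ times the optimal gain.*

*(b) If $P$ minimizes $\tilde c(P)+\beta|P|$ and $P^*$ solves the penalized problem, then $c(P)+\beta|P|\le c(P^*)+(1+2\varepsilon)\beta|P^*|$.*

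*Proof.* (a) Let $P^*$ attain $\mathit{opt}_k$. Cutting each of its intervals into three shows that $\sum_{I\in P^*}\Gamma(I)\le \mathit{opt}_k-\mathit{opt}_{3k}$. The first claim follows from $c(P)\le\tilde c(P)\le\tilde c(P^*)$.

Let $g_k=\mathit{opt}_1-\mathit{opt}_k$. By (2), $g_{3k}$ is a sum of at most $3k$ nonnegative terms, one per interval. Keep the intervals with the $\lfloor (k-1)/2\rfloor\ge k/4$ largest terms, and fill each gap with one interval. This split has at most $k$ intervals, so $g_k\ge g_{3k}/12$. Hence $\mathit{opt}_k-\mathit{opt}_{3k}=g_{3k}-g_k\le11g_k$.

(b) Optimality of $P^*$ implies $\Gamma(I)\le2\beta$ for every $I\in P^*$. Now compare $P$ with $P^*$ as in (a). ∎

The case $k=2$ is solved exactly by one scan. For $k\ge3$ the optimal gain is at least $1/4$ unless all labels agree, since we may isolate a point of a minority class. So $O(\log(n/\varepsilon))$ bits of precision suffice for approximating the gain.

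For a power of two $L$ and an integer $i\ge0$, a *box* of size $L$ is a nonempty set $S\times T$, where
$$
S=\{iL,\dots,(i+1)L-1\},\qquad T=\{(i+2)L,\dots,(i+4)L-1\}\cap[0,n].
$$
Every pair with $t-s\ge2$ lies in a box. Indeed, for the largest $L$ with $\lfloor t/L\rfloor-\lfloor s/L\rfloor\ge2$, this difference is 2 or 3. The sizes of all boxes sum to $O(n\log n)$.

We will define a surrogate in each box. If a pair lies in several boxes, we use the smallest value. Intervals of length one have $\tilde c=c=0$. To *relax* a box means to compute, given numbers $f(s)$ for $s\in S$, the values
$$
f'(t)=\min_{s\in S}\ f(s)+\tilde c((s,t])\qquad(t\in T),
$$
together with their minimizers.

> **Algorithm 1:** minimizes $\tilde c(P)+\beta|P|$.
>
> 1. Set $f(0)\leftarrow0$, and $f(t)\leftarrow\infty$ for $t>0$.
> 2. For $s=0,\dots,n-1$:
>    - set $f(s+1)\leftarrow\min(f(s+1),f(s)+\beta)$;
>    - relax each box with $\max S=s$, and set $f(t)\leftarrow\min(f(t),f'(t)+\beta)$ for $t\in T$.
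> 3. Trace the minimizers back from $n$.

The values $f(0),\dots,f(s)$ are final when round $s$ begins, so the algorithm is correct. If the number of intervals is limited, we make $k$ passes with $\beta=0$, each reading the values of the previous pass. In both cases a pass relaxes every box once.

Finally, fix $0<\delta\le1/16$. Divide $S$ and $T$ into $O(1/\delta)$ *chunks* of $\lceil\delta L\rceil$ consecutive positions, the last ones possibly shorter. For $I=(s,t]$, let $p$ be the last position in the chunk of $s$, and let $q$ be the first position in the chunk of $t$. The *core* of $I$ is $J=(p,q]$, and its *fringes* are $F_1=(s,p]$ and $F_2=(q,t]$. Note that
$$
|F_1|,|F_2|\le\delta L\qquad\text{and}\qquad L\le|J|\le|I|\le(1+2\delta)|J|. \tag{3}
$$

## 5 Multiway splits when using Gini index

For Gini index the frequencies of the core can be used directly. We set $\tilde G(I)=G(I\mid\mu_J)$.

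**Proposition 5.1.** *$\tilde G$ is a $3\delta$-surrogate, and a box of size $L$ can be relaxed in $O(L/\delta)$ time.*

*Proof.* The error is $\tilde G(I)-G(I)=|I|\,\|\mu_I-\mu_J\|^2\ge0$. We have $|J|(\mu_I-\mu_J)=\sum_i|F_i|(\mu_{F_i}-\mu_I)$. The Cauchy–Schwarz inequality, (2), and (3) give
$$
|J|^2\|\mu_I-\mu_J\|^2\le(|F_1|+|F_2|)\sum_i D(F_i,\mu_I)\le2\delta|J|\,\Gamma(I).
$$
So the error is at most $2\delta(1+2\delta)\Gamma(I)\le3\delta\Gamma(I)$.

To relax the box, fix a chunk of $S$. Sweep $q$ over the chunks of $T$, maintaining the counts of $(p,q]$ and the sum of their squares. This takes $O(L)$ time. For each $q$, with $\theta=\mu_J$,
$$
f(s)+\tilde G((s,t])=\bigl[f(s)+G((s,p]\mid\theta)\bigr]+G(J)+G((q,t]\mid\theta).
$$
Each term $\|e_y-\theta\|^2=1-2\theta_y+\|\theta\|^2$ is available in constant time. One scan of the left chunk minimizes the bracket, and one scan of the right chunk handles every $t$. Thus each of the $O(1/\delta)$ chunks of $S$ costs $O(L)$ in total. ∎

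With $\delta=\Theta(\varepsilon)$, a pass takes $O(\varepsilon^{-1}n\log n)$ time. The proof remains valid if the vectors $e_{y_i}$ are replaced by arbitrary points of $\mathbb R^d$, with an extra factor $d$ in the running time. It therefore also covers multivariate least-squares segmentation.

## 6 Multiway splits when using entropy

With entropy, a class that is common in a fringe but rare in the core may cause an unbounded error. We correct the frequencies of such classes.

Fix a box, and let $m=\max S$ and $m'=\min T$. Define
$$
a_j(s)=n_j((s,m']),\qquad b_j(t)=n_j((m,t]),\qquad z_j=n_j((m,m']),
$$
so that $n_j=n_j(I)=a_j(s)+b_j(t)-z_j$.

Let $\rho$ be a nondecreasing function on $\{0,\dots,n\}$ that takes $O(\delta^{-1}\log n)$ values and satisfies
$$
(1-4\delta)x\le\rho(x)\le(1-2\delta)x.
$$
Rounding $(1-2\delta)x$ down to a geometric grid gives such a function. The corrected counts are
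$$
a_j^*(s)=\max\bigl(a_j(p),\rho(a_j(s))\bigr),\qquad 
b_j^*(t)=\max\bigl(b_j(q),\rho(b_j(t))\bigr),
$$
and $n_j^*=a_j^*(s)+b_j^*(t)-z_j$. Since $a_j(s),b_j(t)\le n_j$, we have
$$
(1-8\delta)n_j\le n_j^*\le n_j. \tag{4}
$$
Write $E_j=n_j^*-n_j(J)\ge0$ and $E=\sum_jE_j$, and define
$$
\tilde H(I)=(1+2\delta)E+\sum_j n_j\ln\frac{|J|}{n_j^*}.
$$

**Proposition 6.1.** *$\tilde H$ is a $272\delta$-surrogate.*

We begin by showing that large corrections occur only when cutting $I$ gains a lot.

**Lemma 6.2.** *$E\le16\,\Gamma(I)$.*

*Proof.* Suppose that $a_j^*(s)>a_j(p)$. Then $a_j(p)<(1-2\delta)a_j(s)$, so $x=n_j(F_1)$ exceeds $2\delta a_j(s)$. By (3),
$$
y=\frac{|F_1|\,a_j(s)}{m'-s}\le\delta a_j(s)<\frac x2.
$$
Hence (1) gives $\mathrm{kl}(x,y)\ge x/8\ge(a_j^*(s)-a_j(p))/8$. Summing over $j$,
$$
\sum_j\bigl(a_j^*(s)-a_j(p)\bigr)\le8D(F_1,\mu_{(s,m']})\le8\Gamma(I).
$$
The last step applies (2) twice, cutting $I$ first at $m'$ and then at $p$. The symmetric argument, with cuts at $m$ and $q$, gives the same bound for $\sum_j(b_j^*(t)-b_j(q))$. The two sums add up to $E$. ∎

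*Proof of Proposition 6.1.* If both fringes are empty, then $\tilde H(I)=H(I)$, so assume otherwise. Let $\theta_j=n_j^*/|J|$. Then
$$
H(I\mid\theta)=\frac{|I|}{|J|}E+\sum_jn_j\ln\frac{|J|}{n_j^*},
$$
and (3) gives
$$
0\le\tilde H(I)-H(I)\le D(I,\theta)+2\delta E. \tag{5}
$$

Fix a class with $n_j>0$. Let
$$
\varphi_j=n_j-n_j(J),\qquad \lambda_j=n_j\frac{|F_1|+|F_2|}{|I|},\qquad r_j=n_j-n_j^*=\varphi_j-E_j.
$$
By (3) and (4), we have $\lambda_j\le2\delta n_j$, $\;0\le r_j\le8\delta n_j$, and $|I|\theta_j\ge n_j/2$. Also $|I|\theta_j-n_j=(\lambda_j-r_j)|I|/|J|$. Thus (1) implies
$$
\mathrm{kl}(n_j,|I|\theta_j)\le3(\lambda_j-r_j)^2/n_j.
$$

We claim that
$$
(\lambda_j-r_j)^2\le\delta n_j\bigl(16\,\mathrm{kl}(\varphi_j,\lambda_j)+4E_j\bigr).
$$
If $r_j\ge\lambda_j$, then the left side is at most $2r_j\,\mathrm{kl}(r_j,\lambda_j)\le16\delta n_j\,\mathrm{kl}(\varphi_j,\lambda_j)$, because $\varphi_j\ge r_j$. If $r_j<\lambda_j$, let $r'=\min(\varphi_j,\lambda_j)$. Then $0\le r'-r_j\le\min(E_j,\lambda_j)$, so
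$$
(\lambda_j-r_j)^2\le2(\lambda_j-r')^2+2(r'-r_j)^2\le4\lambda_j\,\mathrm{kl}(\varphi_j,\lambda_j)+2\lambda_jE_j.
$$
This proves the claim.

The log-sum inequality and (2) give
$$
\sum_j\mathrm{kl}(\varphi_j,\lambda_j)\le D(F_1,\mu_I)+D(F_2,\mu_I)\le\Gamma(I).
$$
With Lemma 6.2 we obtain $D(I,\theta)\le3\delta(16+64)\Gamma(I)$. By (5), the total error is at most $(240+32)\delta\Gamma(I)$. ∎

**Proposition 6.3.** *With $\tilde H$, a box of size $L$ can be relaxed in $O(\delta^{-1}L\log^2n)$ time.*

*Proof.* Let $\Psi(x,x^*)=(1+2\delta)x^*-x\ln x^*$, with $\Psi(0,0)=0$. Then
$$
\tilde H(I)=\sum_j\Psi(n_j,n_j^*)-\Psi(|I|,|J|).
$$
We sweep $t$ over $T$ and keep the values $f(s)+\tilde H((s,t])$ in a segment tree over $S$. The tree adds a constant to a range, or reports the minimum, in $O(\log n)$ time.

Consider a class $j$ with $\ell_j\ge1$ occurrences in $(\min S,\max T]$. The functions $a_j^*$ and $b_j^*$ are monotone and take at most $R=O(\delta^{-1}\log n)$ values. The pair $(a_j,a_j^*)$ is constant on each of at most $2\ell_j+1$ ranges, since $a_j(s)$ and $a_j(p)$ each change at most $\ell_j$ times. All these ranges, and the times at which $b_j^*$ changes, are read off the occurrence lists in $O(L)$ total time.

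The term of class $j$ is updated in two situations.

- At the start, and whenever $b_j^*$ changes, we replace it using $O(\ell_j)$ range additions. This happens at most $R$ times.
- When $b_j$ grows by one and $b_j^*$ stays the same, we add $-\ln n_j^*$ using at most $R$ range additions. This happens at most $\ell_j$ times.

The term $\Psi(|I|,|J|)$ is handled like a class that occurs everywhere, with $a^*=m'-p$ and $b^*=q-m$. Since $\sum_j\ell_j\le4L$, there are $O(RL)$ range additions in total. ∎

With $\delta=\Theta(\varepsilon)$, a pass takes $O(\varepsilon^{-1}n\log^3n)$ time. Together with Proposition 4.1, this proves the upper bounds stated in the introduction.

## 7 A hard problem with small coordinates

In Orthogonal Vectors (OV) we are given two sets of $N$ vectors in $\{0,1\}^{\lceil c_0\log_2N\rceil}$, and we ask whether a vector of the first set is orthogonal to a vector of the second. We use SETH only through the following consequence [11, 20]: for every $\gamma'>0$ there is $c_0$ such that OV cannot be solved in $O(N^{2-\gamma'})$ time.

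From now on, fix $0<\gamma\le1$, assume that $N$ is large, and set
$$
W_0=\lfloor N^{\gamma/120}\rfloor,\qquad W=W_0^3.
$$
In the problem FarPair($d$) we are given $u_1,\dots,u_N,v_1,\dots,v_N\in\{0,\dots,W\}^d$. We must estimate
$$
\Lambda=\max_{i,j}\|u_i+v_j\|^2
$$
within an additive error of $W^{4/3}$.

**Proposition 7.1.** *Under SETH there is a constant $d=d(\gamma)$ such that FarPair($d$) cannot be solved in $O(N^{2-\gamma/2})$ time.*

The proof uses two published results.

* **Towers.** There are a prime $q$ and a constant $\Delta\ge1$ with the following property. For every power of two $r\ge2$, there is a totally real number field of degree $r$ and discriminant at most $\Delta^r$ in which $q$ splits completely. These fields are subfields of an infinite unramified 2-tower, split at $q$, over a real quadratic field. Such towers exist by the Golod–Shafarevich theorem with prescribed splitting; see [19].
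* **Transference** [1]. The covering radius of a lattice in $\mathbb R^r$, multiplied by the length of a shortest nonzero vector of its dual, is at most $r$.

Call $\psi:\{0,1\}^b\to\mathbb Z$ an *$(\ell,b)$-code* if, for $x_1,\dots,x_\ell,y_1,\dots,y_\ell\in\{0,1\}^b$, the number $\sum_i\psi(x_i)\psi(y_i)$ determines whether $\sum_i\langle x_i,y_i\rangle=0$.

**Lemma 7.2.** *There is an absolute integer constant $A\ge2$ such that for all $\ell\ge2$ and $b\ge1$ some $(\ell,b)$-code satisfies $|\psi|\le\ell^{Ab}$.*

*Proof.* Take a field as above with $b\le r\le2b$. Its real embeddings $\sigma_1,\dots,\sigma_r$ make its ring of integers $\mathcal O$ a lattice in $\mathbb R^r$.

We bound the covering radius as in [2]. The dual lattice is the inverse different, whose nonzero elements have algebraic norm at least $\Delta^{-r}$ in absolute value. By the AM–GM inequality, their length is at least $\sqrt r/\Delta$. Hence the covering radius of $\mathcal O$ is at most $\Delta\sqrt r$.

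Let $Q\le q\ell$ be the least power of $q$ exceeding $\ell$, and let $U=Q\Delta$. Since $q$ splits completely, $\mathcal O/Q\mathcal O\cong(\mathbb Z/Q\mathbb Z)^r$ as rings. For each $x\in\{0,1\}^b$, padded with zeros, choose $\xi_x\in\mathcal O$ with residue $x$ and length at most $U\sqrt r$.

Consider $\zeta=\sum_i\xi_{x_i}\xi_{y_i}$. Its residue is the sum of the coordinatewise products of $x_i$ and $y_i$. As $Q>\ell$, the residue vanishes exactly when $\sum_i\langle x_i,y_i\rangle=0$. By Cauchy–Schwarz, $\sum_h|\sigma_h(\zeta)|\le\ell U^2r$.

If $\zeta\ne\zeta'$ are two such sums, then $\prod_h|\sigma_h(\zeta-\zeta')|\ge1$. Applying AM–GM to the factors with $h\geq2$ gives
$$
|\sigma_1(\zeta)-\sigma_1(\zeta')|\ge(4\ell U^2)^{-r}.
$$
Set $Z=7\ell U\sqrt r\,(4\ell U^2)^r$ and $\psi(x)=\lfloor Z\sigma_1(\xi_x)\rfloor$. Then $\sum_i\psi(x_i)\psi(y_i)$ is within $3\ell ZU\sqrt r$ of $Z^2\sigma_1(\zeta)$. For distinct $\zeta$, the latter numbers are at least $7\ell ZU\sqrt r$ apart. So the sum determines $\zeta$. Finally, $|\psi|\le ZU\sqrt r+1=\ell^{O(b)}$. ∎

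*Proof of Proposition 7.1.* Take $c_0$ for $\gamma'=\gamma/4$. Let $\ell$ be a large constant, and cut each OV vector into $\ell$ parts of $b=\lceil c_0\log_2N/\ell\rceil$ bits, padding with zeros.

We first compute an $(\ell,b)$-code. Let $b_0=\lceil\frac12\log_2b\rceil$ and $M_0=\ell^{Ab_0}$. By Lemma 7.2, exhaustive search finds an $(\ell,b_0)$-code $\psi_0$ with $|\psi_0|\le M_0$, together with its decoding table, in $2^{O(\sqrt b\log b)}=N^{o(1)}$ time.

Choose $\lceil b/b_0\rceil$ distinct primes in $(2\ell M_0^2,4\ell M_0^2]$. There are enough of them by the prime number theorem, since $M_0^2\ge b^2$. Cut $x\in\{0,1\}^b$ into pieces of $b_0$ bits. Let $\psi(x)$ be the least nonnegative integer that agrees, modulo the $h$th prime, with $\psi_0$ of the $h$th piece, for every $h$.

The residues of $\sum_i\psi(x_i)\psi(y_i)$ reveal the corresponding sums for $\psi_0$, since those have absolute value at most $\ell M_0^2$. So $\psi$ is a code that we can decode. Its values are below
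$$
M_1=(4\ell M_0^2)^{\lceil b/b_0\rceil}=\ell^{O(b)}=N^{O(c_0\log\ell/\ell)}.
$$

Apply $\psi$ to every part, turning OV vectors $x,y$ into $\bar x,\bar y\in\mathbb Z^\ell$. For each integer $z\in[0,\ell M_1^2]$ that decodes to "orthogonal", we test whether some pair has $\langle\bar x,\bar y\rangle=z$. Let
$$
u'=(\bar x,1)\otimes(\bar x,1),\qquad v'=-(\bar y,-z)\otimes(\bar y,-z),
$$
so that $\langle u',v'\rangle=-(\langle\bar x,\bar y\rangle-z)^2$.

Append four coordinates used only by the vectors $u'$, and four used only by the vectors $v'$. By Lagrange's four-square theorem, we can fill them so that all squared lengths equal one integer $R=M_1^{O(1)}$. Finally, put $u=(R\mathbf 1+u',R\mathbf 1-u')$, and define $v$ likewise. These vectors are nonnegative, have dimension $d=2((\ell+1)^2+8)$, and satisfy
$$
\|u+v\|^2=\tau-4(\langle\bar x,\bar y\rangle-z)^2
$$
for a known $\tau$.

The entries, the number of values $z$, and the cost of finding four squares by brute force are all $M_1^{O(1)}$, with absolute exponents. For large enough $\ell$ they are at most $W_0$. Multiply all vectors by $W_0^2$. The entries are now at most $W$, and the gap in $\Lambda$ is at least $4W^{4/3}$. Each test is therefore an instance of FarPair($d$).

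An $O(N^{2-\gamma/2})$-time algorithm would thus solve OV in $O(W_0N^{2-\gamma/2}+NW)\subseteq O(N^{2-\gamma/4})$ time. ∎

## 8 Lower bounds for multiway splits

Let $d$ be as in Proposition 7.1, and let $C=4d$. Unless stated otherwise, the constants in $O(\cdot)$ may depend on anything except $N$ and the FarPair instance.

Define the *score* of an interval as $g(I)=D(I,\mathbf 1/C)$. Equivalently,
$$
g(I)=\kappa|I|-c(I),
$$
where $\kappa=1-1/C$ for Gini index and $\kappa=\ln C$ for entropy. Minimizing impurity is the same as maximizing total score. By (2), cutting an interval never lowers the total score.

The *discrepancy* $x(I)$ is the vector with entries $n_j(I)-|I|/C$. A word is *balanced* if its discrepancy is zero. For both impurities, using (1) for entropy,
$$
0\le g(I)\le C\|x(I)\|^2/|I|. \tag{6}
$$

We store vectors as discrepancies that build up very slowly. For $u\in\mathbb Z^d$, write $\hat u=(u,-u,0,0)\in\mathbb Z^C$. Let $\pi$ be a balanced word of constant length, and let $B=W^2$.

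A *step* is a word $\pi^B\pi'\pi^B$, where $\pi'$ is $\pi$ with one label $d+i$ changed to $i$, or one label $i$ changed to $d+i$, for some $i\le d$. Its discrepancy is $\hat e_i$ or $-\hat e_i$. Let $\mathrm{up}(u)$ and $\mathrm{down}(u)$ consist of $\|u\|_1$ steps with total discrepancy $\hat u$ and $-\hat u$, respectively. The *left site* of $u$ and the *right site* of $v$ are the words
$$
\mathrm{down}(u)\,\omega_1\,\mathrm{up}(u)\qquad\text{and}\qquad \mathrm{up}(v)\,\omega_2\,\mathrm{down}(v).
$$
Here $\omega_1$ and $\omega_2$ are balanced words of length $O(B)$. Each is a power of $\pi$ with $O(1)$ inserted words of constant length, at distance at least $B$ from each other and from the ends. We call the insertions and the changed labels *defects*. A site is balanced and has length $O(W^3)$.

Both of our sequences are concatenations of sites and copies of the word $12\cdots C$. Let $\nu=2$ for Gini index and $\nu=C$ for entropy.

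**Lemma 8.1.** *In any such sequence the following hold.*

*(a) Every interval has $g(I)=O(W^2/|I|)$.*

*(b) If $|I|\ge B/10$, then $g(I)=O(1/W)$.*

*(c) If $L\ge W^4$, $|I|=L(1+O(1/W))$, and $\|x(I)-\hat w\|=O(1)$, then $g(I)=\nu(\|w\|^2+O(W))/L$.*

*Proof.* Complete sites are balanced and a site has $O(W)$ defects, so $\|x(I)\|=O(W)$. Defects are at least $B$ apart, so also $\|x(I)\|=O(1+|I|/B)$. Now (6) gives (a). Multiplying the two bounds gives $g(I)=O(W/B)$ for $|I|\ge B/10$, which is (b).

For (c), note that $\|x(I)\|^2=2\|w\|^2+O(W)$. For Gini index, $g(I)=\|x(I)\|^2/|I|$. For entropy, apply $\mathrm{kl}(y+z,y)=\frac{z^2}{2y}(1+O(|z|/y))$ with $y=|I|/C$ to each class. ∎

We first consider a limited number of intervals.

**Proposition 8.2.** *Assume SETH, and let $\gamma\le\alpha\le1$. For either impurity and $C=4d(\gamma)$ classes, no $O(n^{1+\alpha-\gamma})$-time algorithm finds a split into at most six intervals with at least $1-n^{-\alpha}$ times the optimal gain. In particular, an optimal such split cannot be found in $O(n^{2-\gamma})$ time.*

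*Proof.* **Construction.** Let $\pi=12\cdots C$. By (6), there is an integer $K\geq1$, depending only on $C$, that bounds the score of any subword of a power of $\pi$ with at most one label changed or inserted. Let $r=30K$, and fix an integer $m>2(\kappa r+13K)$.

The word $\omega_1$ contains the inserted *left marker* $1^{2m-r}$, and $\omega_2$ contains the inserted *right marker* $1^m2^m$. Their other insertions are single labels that restore the balance.

Let
$$
M=\lfloor N^{2\alpha/(1+\alpha)}/W^4\rfloor\in[1,N],\qquad L=CMW^4.
$$
Divide the vectors $u_i$ into $\lceil N/M\rceil$ groups of size at most $M$, and do the same with the vectors $v_j$. For each pair of groups, form a *section*: the left sites of the first group, a power of $\pi$ of length $L$, and the right sites of the second group. Place a power of $\pi$ of length $WL$ between consecutive sections and at both ends.

The sequence has length $n=\Theta(N^{2/(1+\alpha)}W^9)$, so $n^{-\alpha}\le1/L$. It is balanced, so the gain of a split equals its total score.

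**Good splits select one marker of each kind.** Cutting out one left marker and both halves of one right marker uses five cuts and gives a score of at least $\kappa(4m-r)$.

Consider any split with at most five cuts. Call an interval *short* if its length is below $B/10$, and call a maximal run of short intervals a *cluster*. A cluster meets at most one defect. If it meets a marker, then it does not reach an end of the sequence, so it uses one more cut than it has intervals. Different clusters use different cuts. Hence at most two clusters meet markers.

Cut the short intervals further at the ends of the markers. By Lemma 8.1(b) and the choice of $K$, the total score is at most $12K$ plus the scores of the resulting pieces that lie inside markers. A cluster's pieces contribute at most:

- $\kappa(2m-r)$ at a left marker;
- $2\kappa m$ at a right marker;
- $2\kappa m-m/2$ at a right marker, if the cluster is a single interval.

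For the last bound, the word $1^a2^b$ has impurity at least $z=\min(a,b)$. Its score is thus at most $\kappa(m+z)-z$, which is at most $2\kappa m-m/2$ because $0\le z\le m$ and $\kappa\ge1/2$.

It follows that the optimal score is $O(1)$. If a split is within 1 of the optimum, its marker pieces must contribute at least $\kappa(4m-r)-13K$. By the choice of $r$ and $m$, this excludes having fewer than two marker clusters, having two left clusters, and having a single-interval right cluster. Two right clusters would therefore need six cuts.

So the split consists of one short interval meeting a left marker, two adjacent short intervals whose union meets a right marker, and three long intervals. Call such a split *regular*.

**The long intervals break the tie.** All left markers have identical neighborhoods of radius $B$, and so do all right markers. Hence the largest total score $g_0$ of the three short intervals is the same for every pair of markers.

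The first and last intervals have length at least $WL$, so they score $O(W/L)$ by Lemma 8.1(a). The same holds for the middle long interval if the markers lie in different sections.

Otherwise the markers belong to some $u_i$ and $v_j$ in one section. The middle interval then has length $L+O(MW^3)$ and discrepancy $\hat u_i+\hat v_j+O(1)$. By Lemma 8.1(c), its score is $\nu(\|u_i+v_j\|^2+O(W))/L$. Every pair $(u_i,v_j)$ shares a section, so the optimal score is
$$
g_0+\nu(\Lambda+O(W))/L.
$$

The split returned by the algorithm is within $O(1/L)$ of the optimum, so it is regular. Output $\|u_i+v_j\|^2$ for its markers if they share a section, and 0 otherwise. In both cases the output is $\Lambda-O(W)$, which solves FarPair($d$). The total time is
$$
O(n^{1+\alpha-\gamma})\subseteq O(N^{2-\gamma}W^{18})\subseteq O(N^{2-\gamma/2}),
$$
contradicting Proposition 7.1. ∎

In the penalized problem there is no budget to stop a split from taking every marker. We instead build the sites from blocks whose score exactly equals the penalty.

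**Proposition 8.3.** *Assume SETH. For either impurity and $C=4d(\gamma)$ classes, the penalized problem cannot be solved in $O(n^{2-\gamma})$ time, even if $\beta$ is bounded by a constant and given with $O(\log n)$ bits.*

*Proof.* **Construction.** Call the labels up to $2d$ *low* and the others *high*. Let $h$ be a large constant, and let $m=2dh+1$. For $i\le2d$, define the *block* $X_i=(12\cdots(2d))^h\,i$. The block $Y_i$ is $X_i$ with every label increased by $2d$. By symmetry, all blocks have the same score, and we let $\beta$ be this score.

Take $\pi=X_1Y_1\cdots X_{2d}Y_{2d}$, and let $\omega_1,\omega_2$ be empty. In each step, change the last label of a block, which turns it into another block. The sequence consists of all left sites, a *center* of length $L=CNW^4$ that is a power of $12\cdots C$, and all right sites. Thus $n=O(NW^4)$.

**No interval scores more than $\beta$.** By Lemma 8.1(b), it suffices to consider intervals shorter than $B/10$, which meet at most one defect. In this part, $O_C(\cdot)$ hides constants that do not depend on $h$.

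Let $I$ contain $r_0$ low and $r_1$ high labels. In every prefix of the sequence, the number of low labels minus the number of high labels lies in $[0,m]$. So $z=|r_0-r_1|\le m$. Let $f=\min(r_0,r_1)$, so that $|I|=z+2f$.

The counts of any two low classes in $I$ differ by $O_C(1)$, because the last labels of the blocks, as well as the other labels, occur cyclically. The same holds for the high classes. Hence, for Gini index,
$$
g(I)=\frac{z^2}{C|I|}+\frac{O_C(1)}{|I|}.
$$
For entropy, the chain rule and (1) give
$$
g(I)=\sum_{\sigma:\,r_\sigma>0}\Bigl(r_\sigma\ln\frac{2r_\sigma}{|I|}+\frac{O_C(1)}{r_\sigma}\Bigr).
$$
In both formulas the error terms are nonnegative. The main term for entropy is at most $z^2\ln2/|I|$, since its power series in $(z/|I|)^2$ has nonnegative coefficients and no constant term. So, with $\kappa'=1/C$ for Gini index and $\kappa'=\ln2$ for entropy,
$$
g(I)\le\kappa'\frac{z^2}{z+2f}+O_C(1)\qquad\text{and}\qquad\beta\ge\kappa'm.
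$$

Suppose that $g(I)>\beta$. For large $h$ this forces $z=m-O_C(1)$ and $f=O_C(1)$. There are two cases.

- If $f\ge1$, then for Gini index $g(I)\le\kappa'm^2/(m+2)+O_C(1/m)$. For entropy, $g(I)\le|I|\ln2-f\ln(|I|/f)+O_C(1)\le\kappa'm-\ln m+O_C(1)$.
- If $f=0$, then $I$ is a run of more than $2d$ labels that are all low or all high, so it lies inside a block. It is not the whole block, so $g(I)\le\kappa'(m-1)+O_C(1/m)$.

Each bound is below $\beta$ for large $h$, a contradiction. We also take $h$ so large that $\beta>2K$, where $K\ge1$ depends only on $C$ and bounds the score of every interval inside the center.

**The optimum reveals $\Lambda$.** The penalized problem is equivalent to maximizing
$$
V(P)=\sum_{I\in P}(g(I)-\beta),
$$
and we have shown that no term is positive.

Given $u_i$ and $v_j$, take one interval from the middle of the site of $u_i$ to the middle of the site of $v_j$, and cut everything else into blocks. The blocks contribute zero. So this split has $V\geq-\beta$, and by Lemma 8.1(c),
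$$
V=-\beta+\nu(\|u_i+v_j\|^2+O(W))/L.
$$

Conversely, let $P$ be optimal, and consider the two points of the center at distance $B$ from its ends. An interval containing either point lies inside the center or has length at least $B$. In both cases it scores at most $K$. If the two points were in different intervals, we would have $V(P)\le2K-2\beta<-\beta$. Hence one interval $I$ contains both, and $V(P)\le g(I)-\beta$.

This interval has length $L(1+O(1/W))$. Its discrepancy is $\hat u+\hat v+O(1)$, where $0\le u\le u_i$ and $0\le v\le v_j$ coordinatewise for some $i$ and $j$. Thus $\|u+v\|^2\le\Lambda$. Applying Lemma 8.1(c) again,
$$
\max_PV(P)=-\beta+\nu(\Lambda+O(W))/L.
$$

Rounding $\beta$ to within $n^{-2}$ changes every objective value by at most $1/n\le1/L$. Evaluating an optimal split to precision $1/L$ therefore gives $\Lambda$ within $O(W)$. An $O(n^{2-\gamma})$-time algorithm would solve FarPair($d$) in $O(N^{2-\gamma/2})$ time, contradicting Proposition 7.1. ∎

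Gini index is the squared error of the vectors $e_{y_i}$. Both propositions therefore also hold for least-squares change point detection on 0/1 vectors of constant dimension.

## 9 Concluding remarks

We studied the time needed to split a numerical attribute into several intervals. For constant $k$, the optimal gain can be approximated within $1-\varepsilon$ in time $n/\varepsilon$, up to logarithmic factors, for any number of classes. Under SETH this cannot be improved by a polynomial factor when $\varepsilon=n^{-\alpha}$ and $0<\alpha\le1$. Under the same assumption, the exponent 2 of the exact dynamic program is optimal, with either a limit or a penalty.

The number of classes in our lower bounds grows as $\gamma$ tends to zero, so the bounds say nothing about any particular small number of classes. They also leave open the cases $k=3,4,5$ and the best dependence on $\varepsilon$ in the penalized problem. We have not optimized the constants or evaluated the algorithms experimentally.

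## References

[1] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.

[2] E. Bayer-Fluckiger. Upper bounds for Euclidean minima of algebraic number fields. *J. Number Theory*, 2006.

[3] R. Bellman. On the approximation of curves by line segments using dynamic programming. *Commun. ACM*, 1961.

[4] P. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM*, 1995.

[5] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 2020.

[6] T. Elomaa and J. Rousu. On the computational complexity of optimal multisplitting. *Fundamenta Informaticae*, 2001.

[7] P. Ferragina, I. Nitto, and R. Venturini. On optimally partitioning a text to improve its compression. *Algorithmica*, 2011.

[8] T. Fulton, S. Kasif, and S. Salzberg. Efficient algorithms for finding multi-way splits for decision trees. *ICML*, 1995.

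[9] S. Guha, N. Koudas, and K. Shim. Approximation and streaming algorithms for histogram construction problems. *ACM Trans. Database Syst.*, 2006.

[10] V. Guruswami. Constructions of codes from number fields. *IEEE Trans. Inf. Theory*, 2003.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[12] B. Jackson, J. Scargle, et al. An algorithm for optimal partitioning of data on an interval. *IEEE Signal Process. Lett.*, 2005.

[13] R. Killick, P. Fearnhead, and I. Eckley. Optimal detection of changepoints with a linear computational cost. *J. Amer. Statist. Assoc.*, 2012.

[14] H. W. Lenstra. Codes from algebraic number fields. In *Mathematics and Computer Science II*, 1986.

[15] G. Rigaill. A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. arXiv:1004.0887.

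[16] B. Saha, Y. Xu, and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint, 2026.

[17] N. Tatti. Strongly polynomial efficient approximation scheme for segmentation. *Inf. Process. Lett.*, 2019.

[18] N. Tatti. Approximating splits for decision trees quickly in sparse data streams. arXiv:2601.12525.

[19] M. Tsfasman and S. Vlăduţ. Infinite global fields and the generalized Brauer–Siegel theorem. *Moscow Math. J.*, 2002.

[20] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.

[21] R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. *SODA*, 2018.
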